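# A Short Proof of the $\sqrt{T\log T}$ Regret Bound for the Poisson-MNL Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson-MNL bandit, a seller's assortment and prices determine both the number of customers in a period and their purchases. Cai, Chen, Huang, Zhao and Zhu (2026) proposed the algorithm PMNL for this problem and stated that its expected regret is $O((d_x+d_z)\sqrt{T\log T})$. We prove this bound in four lemmas. One likelihood martingale controls all the estimators. Comparing the decisions of two periods on the same features then sums the confidence widths without the $\sqrt{\log T}$ loss that the original argument incurs. Counterexamples show that the printed statement needs two repairs: the tuning must be corrected, and one constant must depend on the assortment size. With a ridge-regularized bonus, the same proof removes that dependence.

## 1. Introduction

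A seller who revises an offer once a day or once a week influences traffic as well as conversion. Cai et al. (2026) model the first effect by a Poisson count with a decision-dependent rate, and the second by a multinomial logit (MNL) choice. Their algorithm PMNL learns both models using upper confidence bounds (UCB). Their main result, Theorem 1, states that its expected regret satisfies

$$
\mathcal R(T)\le c_1+c_2\,d_z\sqrt{T\log T}+c_3\,d_x\sqrt{T\log T}. \tag{1}
$$

In the notation of Section 2, $c_1$ is to depend only on $(\Lambda,\bar x,p_h)$, $c_2$ only on $(\Lambda,\bar x,\bar v,\sigma_0,p_l,p_h)$, and $c_3$ only on $(\Lambda,\bar x,\sigma_1,p_h)$. The proof uses more than twenty lemmas, with separate moment bounds, Bernstein inequalities and covering arguments for arrivals and for choices.

Our contributions are as follows.

1. **One concentration argument.** The numbers of customers choosing the different options are independent Poisson variables. A single martingale therefore handles both parameters in both stages of the algorithm. It needs no higher moments, Bernstein inequality or covering.

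2. **Summing the widths at the stated rate.** The original proof treats the factors $c_6,c_7$ in its Lemmas 8 and 9 as constants. They grow at least like $\log T$, so that argument gives at best $\sqrt T\log T$. Our Lemma 4 obtains $\sqrt{T\log T}$ from the independence of the features across periods, which is already assumed.

3. **The precise scope of the theorem.** Read literally, (1) is false. With the printed search radii the regret can be $\Omega(T^{4/5})$, and with the printed bonus $c_2$ must depend on the assortment size $K$ (Appendix B). We prove (1) for PMNL under the original assumptions and for all horizons, after the three corrections of Section 3.3 and with $K$ added to the arguments of $c_2$. For a ridge version of the bonus, we prove (1) with the stated lists of arguments.

### 1.1 Related Literature

**Dynamic Assortment and Pricing.** The combination of a pilot estimate, a local maximum likelihood estimate (MLE) and a Fisher-information bonus goes back to Chen et al. (2020). They and Oh and Iyengar (2021) obtain regret $O(d\sqrt T\log T)$ for contextual MNL bandits. The model and algorithm studied here are those of Cai et al. (2026). We know of no other analysis of PMNL, and we do not revisit their lower bounds.

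**Bandits.** The log-determinant potential is standard (Abbasi-Yadkori et al. 2011), and its logarithmic loss is real for arbitrary sequences (Li et al. 2019). In linear models, the rate $d\sqrt{T\log T}$ is attained by a layered algorithm, up to iterated logarithms (Li et al. 2021), by Feel-Good Thompson sampling (Zhang 2022), and by a reduction for i.i.d. contexts (Hanna et al. 2022).

The result closest to Lemma 4 is that of Ben Yahmed et al. (2026). They obtain this rate, up to iterated logarithms, for LinUCB on smooth and strongly convex action sets. Lemma 4 needs no curvature. It evaluates an earlier policy at the current context, a device that Xu and Zeevi (2020) use to design bonuses and that we use only in the analysis.

**Likelihood Methods.** Bounding Hellinger distance through half the log-likelihood ratio is classical (van de Geer 2000, Zhang 2006); see Agarwal et al. (2020) for adaptive data. Emmenegger et al. (2023) and Lee et al. (2024) build bandit confidence sets from likelihood-ratio martingales, the latter with a uniform prior. Lemma 1 combines these known ideas.

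### 1.2 Notation

We write $\|u\|$ for the Euclidean norm, $\|u\|_A^2=u^\top Au$, and $\preceq$ for the positive semidefinite order. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $(\Lambda,\bar x,\bar v,\sigma_0,p_l,p_h)$, and never on $K,N,T,\sigma_1$ or the dimensions.

### 1.3 Outline

Sections 2 and 3 describe the problem and the algorithm. Section 4 states and proves the theorem, and Section 5 concludes. Appendix A checks the tuning formulas, and Appendix B gives the counterexamples.

## 2. Problem Formulation

### 2.1 Choice Model with Poisson Arrival

An action $a=(S,p)$ consists of an assortment $S\subseteq[N]$ and a price vector $p$. A context $z=(z_1,\dots,z_N)$ lists product features in $\mathbb R^{d_z}$. The no-purchase option has index $0$, with $z_0=0$ and $p_0=0$. Given a known map $x(a)\in\mathbb R^{d_x}$, put

$$
\lambda(a;\theta)=e^{\theta^\top x(a)},\qquad
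q_j(a,z;v)=\frac{e^{v^\top z_j-p_j}}{\sum_{k\in S\cup\{0\}}e^{v^\top z_k-p_k}},\qquad
r(a,z;v)=\sum_jp_j\,q_j(a,z;v).
$$

Sums over $j$ run over $S\cup\{0\}$ unless indicated otherwise. We write $d=d_x+d_z$ and take $d_x,d_z\ge1$.

In period $t$, the seller sees a context $Z_t$ and chooses $a_t=(S_t,p_t)$. Then $n_t\sim\mathrm{Poisson}(\Lambda\lambda(a_t;\theta^*))$ customers arrive, where $\Lambda>0$ is known. They choose independently according to $q(a_t,Z_t;v^*)$, and the seller observes the number $n_{tj}$ who choose $j$. Let $\mathcal F_t$ denote the history through period $t$.

### 2.2 Objective and Regret

The mean revenue of a period is $R(a,z)=\Lambda\lambda(a;\theta^*)r(a,z;v^*)$. The regret is

$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_aR(a,Z_t)-R(a_t,Z_t).
$$

Maxima over actions are taken to be attained, with ties broken by a fixed measurable rule.

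### 2.3 Assumptions

The assumptions are those of Cai et al. (2026), regrouped.

**Assumption 1.** Assortments have size $K$, and prices lie in $[p_l,p_h]$ with $0<p_l<p_h$.

**Assumption 2.** We have $\|\theta^*\|\le1$, $\|v^*\|\le\bar v$, $\|x(a)\|\le\bar x$ and $\|z_j\|\le1$. Parameters that obey the first two bounds are called *feasible*.

**Assumption 3.** The contexts are identically distributed with a density, and $Z_t$ is independent of $\mathcal F_{t-1}$. There are $\sigma_0,\sigma_1>0$ and predetermined actions $a_1,\dots,a_{T_0}$ such that, with probability at least $1-1/T$,

$$
\sum_{s\le T_0}\sum_{j\in S_s}Z_{sj}Z_{sj}^\top\succeq\sigma_0T_0\,\mathrm{Id},\qquad
\sum_{s\le T_0}x(a_s)x(a_s)^\top\succeq\sigma_1T_0\,\mathrm{Id}. \tag{2}
$$

Here $T_0=\max\big\{\lceil\log(d_zT)/(\sigma_0(1-\log2))\rceil+1,\ 2d_x+1,\ \lfloor\log T\rfloor\big\}$.

Taking traces in (2) shows that

$$
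d_z\le K/\sigma_0,\qquad d_x\le\bar x^2/\sigma_1. \tag{3}
$$

## 3. Algorithm

### 3.1 Likelihood Function

Let $\mu_{sj}(\theta,v)=\Lambda\lambda(a_s;\theta)\,q_j(a_s,Z_s;v)$. By Poisson splitting (Kingman 1992), given $\mathcal F_{s-1}$ and $Z_s$, the counts $n_{sj}$ are independent Poisson variables with means $\mu^*_{sj}=\mu_{sj}(\theta^*,v^*)$. Up to a term free of the parameters, the log-likelihood is

$$
\mathcal L_t(\theta,v)=\sum_{s\le t}\sum_j\big(n_{sj}\log\mu_{sj}-\mu_{sj}\big).
$$

This is a function of $\theta$ plus a function of $v$, so the two parameters are estimated separately.

### 3.2 The Two Stages

**Stage 1.** Play the $T_0$ predetermined actions. Let the pilot estimates $\hat\theta,\hat v$ maximize $\mathcal L_{T_0}$ over feasible parameters.

**Stage 2.** In period $t>T_0$, let $\hat\theta_t,\hat v_t$ maximize $\mathcal L_{t-1}$ over feasible parameters with $\|\theta-\hat\theta\|\le\tau_\theta$ and $\|v-\hat v\|\le\tau_v$. Let $\phi(a,z;v)$ be the covariance matrix of $z_J$ when $J\sim q(a,z;v)$. Define

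$$
\begin{aligned}
H_t^\theta(a)&=\Lambda\lambda(a;\hat\theta_t)\,x(a)x(a)^\top,& I_t^\theta&=\sum_{s<t}H_t^\theta(a_s),\\
H_t^v(a,z)&=\Lambda e^{\bar x}\phi(a,z;\hat v_t),& I_t^v&=\Lambda e^{-\bar x}\sum_{s<t}\phi(a_s,Z_s;\hat v_t).
\end{aligned}
$$

For $\xi\in\{\theta,v\}$, let $W_t^\xi=\|(I_t^\xi)^{-1/2}H_t^\xi(I_t^\xi)^{-1/2}\|_{\rm op}$, read as $\infty$ if $I_t^\xi$ is singular. The estimated revenue is $\hat R_t(a,z)=\Lambda\lambda(a;\hat\theta_t)r(a,z;\hat v_t)$, and the bonus is

$$
b_t=p_h\min\Big\{\Lambda(e^{\bar x}-e^{-\bar x}),\sqrt{\Lambda e^{(2\tau_\theta+1)\bar x}\omega_\theta W_t^\theta}\Big\}
+\Lambda e^{\bar x}\min\Big\{p_h,\sqrt{c_0\omega_vW_t^v}\Big\}. \tag{4}
$$

PMNL plays a maximizer of $\hat R_t(a,Z_t)+b_t(a,Z_t)$.

### 3.3 Tuning

We keep the formulas of Cai et al. for $\tau_\theta,\tau_v,\omega_\theta,\omega_v,c_0$, with three corrections.

- **(C1)** The radii $\tau_\theta,\tau_v$ are capped at the diameters $2$ and $2\bar v$, rather than at $1$. Appendix B shows that the printed cap invalidates (1).
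- **(C2)** The local MLE is restricted to feasible parameters, as written above. The original proof of its Lemma 6 uses this implicitly.
- **(C3)** In $c_0$, the factor $(p_h-p_l)^2$ becomes $p_h^2$, because a customer who buys nothing pays $0$. This change is unnecessary if $p_h\ge2p_l$.

Put

$$
D=1+Ke^{\bar v-p_l},\qquad \kappa=e^{-\bar v-p_h}/D^2,\qquad \ell_\theta=(1+\tfrac23d_x)\log T,\qquad \ell_v=(1+\tfrac23d_z)\log T.
$$

The proof uses only the following inequalities, which Appendix A reads off the formulas when $T\ge C$ and $d\le\sqrt T$:

$$
\min\Big\{4,\frac{8e^{\bar x}\ell_\theta}{\Lambda\sigma_1T_0}\Big\}\le\tau_\theta^2\le4,\qquad
\min\Big\{4\bar v^2,\frac{8e^{\bar x}\ell_v}{\Lambda\kappa\sigma_0T_0}\Big\}\le\tau_v^2\le4\bar v^2, \tag{5}
$$

$$
\omega_\theta\ge16e^{2\tau_\theta\bar x}\ell_\theta,\quad
\omega_v\ge16e^{4\tau_v}\ell_v,\quad
c_0\ge\frac{p_h^2e^{4\tau_v}}{4\Lambda},\quad
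\omega:=\omega_\theta+c_0\omega_v\le CK^2d\log T. \tag{6}
$$

## 4. Regret Analysis

### 4.1 The Regret Bound

Let $\Gamma=2K^2+1/\sigma_1$, and define the $d\times d$ block-diagonal matrices

$$
M(a,z)=\operatorname{diag}\big(x(a)x(a)^\top,\ \phi(a,z;0)\big),\qquad V_t=\sum_{s<t}M(a_s,Z_s).
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge2$.*

*(i) PMNL with corrections (C1)–(C3) satisfies*

$$
\mathcal R(T)\le CK\sqrt{\log\Gamma}\,(d_x+d_z)\sqrt{T\log T}. \tag{7}
$$

*In particular, (1) holds with $c_1=0$, $c_2=c_2(\Lambda,\bar x,\bar v,\sigma_0,p_l,p_h,K)$ and $c_3=c_3(\bar x,\sigma_1)$.*

*(ii) Replace the bonus (4) by*

$$
b_t(a,z)=2C_*\sqrt{\ell\operatorname{tr}\big[(V_t+\ell\,\mathrm{Id})^{-1}M(a,z)\big]},\qquad \ell=d\log T, \tag{8}
$$

*where $C_*$ is a sufficiently large constant of type $C$. Then $\mathcal R(T)\le C(d_x+d_z)\sqrt{T\log T}$, and (1) holds with $c_2$ independent of $K$.*

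**Remark 1.** For any tuning that satisfies (5) and (6), the proof of (i) gives $C\sqrt{\omega dT\log\Gamma}$. Taking equality in the three lower bounds of (6) removes the leading factor $K$ from (7).

### 4.2 Proof

The proof has three steps.

1. **Bounding the parameter estimation errors** with one martingale (Lemmas 1 and 2).
2. **Bounding the optimism from both sides** by a common width (Lemma 3).
3. **Bounding the expected regret** of any policy with such a two-sided bound (Lemma 4).

Each period has regret at most $\Lambda e^{\bar x}p_h\le C$. The bounds are therefore trivial if $T\le C$ or $d>\sqrt T$, and we exclude these cases. Then (5) and (6) hold, and $\frac12\log T\le T_0\le C\sqrt T$.

We first record some elementary properties of the MNL model. For $J\sim q(a,z;v)$, differentiation in $v$ and the definition of variance give

$$
\begin{gathered}
\nabla\log q_j=z_j-\mathbb Ez_J,\qquad \nabla^2\log q_j=-\phi,\qquad u^\top\nabla r=\operatorname{Cov}(p_J,u^\top z_J),\\
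u^\top\phi u=\min_m\sum_jq_j(u^\top z_j-m)^2.
\end{gathered} \tag{9}
$$

The first and last of these identities imply

$$
q_j(v)\le e^{2\|v-v'\|}q_j(v'),\qquad \phi(v)\preceq e^{2\|v-v'\|}\phi(v'). \tag{10}
$$

Let $\alpha=e^{-\bar v-p_h}$. For feasible $v$, we have $q_0\ge1/D$ and $q_j\ge\alpha/D$ for $j\in S$. For any weights $\rho_j$ with these lower bounds, any real $m$, and $y_j=u^\top z_j$,

$$
\sum_j\rho_j(y_j-m)^2\ge\frac1D\Big[\alpha\sum_{j\in S}y_j^2-\frac{\alpha^2\big(\sum_{j\in S}y_j\big)^2}{1+K\alpha}\Big]\ge\kappa\sum_{j\in S}y_j^2. \tag{11}
$$

The first step minimizes $m^2+\alpha\sum_{j\in S}(y_j-m)^2$ over $m$. The second uses Cauchy–Schwarz and $1+K\alpha\le D$.

#### 4.2.1 Bounding the Parameter Estimation Errors

Let $\xi$ be either $\theta$ or $v$, with the other parameter fixed at its true value. Put $\delta_{sj}(\xi)=\log(\mu_{sj}(\xi)/\mu^*_{sj})$. We use Ville's inequality (Ville 1939): a nonnegative martingale with initial value $1$ ever exceeds $T$ with probability at most $1/T$.

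**Lemma 1.** *With probability at least $1-2/T$, every $t\le T$ and every feasible $\xi$ with $\mathcal L_t(\xi)\ge\mathcal L_t(\xi^*)$ satisfy*

$$
\sum_{s\le t}\sum_j\min\{\mu_{sj}(\xi),\mu_{sj}^*\}\,\delta_{sj}(\xi)^2\le8\ell_\xi. \tag{12}
$$

*Proof.* Define

$$
\begin{aligned}
F_t(\xi)&=\sum_{s\le t}\sum_j\Big[\tfrac12n_{sj}\delta_{sj}-\mu^*_{sj}\big(e^{\delta_{sj}/2}-1\big)\Big]\\
&=\tfrac12\big[\mathcal L_t(\xi)-\mathcal L_t(\xi^*)\big]+\tfrac12\sum_{s\le t}\sum_j\Big(\sqrt{\mu_{sj}}-\sqrt{\mu^*_{sj}}\Big)^2.
\end{aligned}
$$

Since $(\sqrt\mu-\sqrt{\mu^*})^2\ge\frac14\min\{\mu,\mu^*\}\log^2(\mu/\mu^*)$, it suffices to show that $F_t(\xi)\le\ell_\xi$ for all $t\le T$ and all feasible $\xi$.

Let $k$ be the dimension of $\xi$, and let $B$ be its feasible ball with the radius increased by $1$. By the Poisson moment generating function, $e^{F_t(\xi)}$ is a martingale with initial value $1$. So is its average over $\xi\in B$. With probability at least $1-1/T$, this average never exceeds $T$.

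By (9), each $\delta_{sj}$ and its first two derivatives are bounded by $C$ on $B$. Hence $\|\nabla^2F_t\|_{\rm op}\le C\sum_{s\le T}(n_s+1)$ on $B$. The martingale sum $\sum_{s\le T}(n_s-\Lambda\lambda(a_s;\theta^*))$ has variance at most $CT$. By Chebyshev's inequality, $\|\nabla^2F_t\|_{\rm op}\le CT$ for all $t\le T$ with probability at least $1-1/T$.

On these two events, fix a feasible $\xi$ and let $B'\subseteq B$ be the ball of radius $T^{-1/2}$ around it. The linear term in Taylor's formula averages to zero over $B'$, so $\operatorname{avg}_{B'}F_t\ge F_t(\xi)-C$. By Jensen's inequality,

$$
e^{F_t(\xi)-C}\le\operatorname{avg}_{B'}e^{F_t}\le\frac{\operatorname{vol}B}{\operatorname{vol}B'}\,T\le(C\sqrt T)^k\,T.
$$

As $T\ge C$, this gives $F_t(\xi)\le(1+\frac23k)\log T=\ell_\xi$. ∎

For $t>T_0$, let $G_t$ be the event that (2) holds and that the conclusion of Lemma 1 holds for both parameters at all times before $t$. These events decrease with $t$. They satisfy $G_t\in\mathcal F_{t-1}$ and $\mathbb P(G_t^c)\le5/T$.

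**Lemma 2.** *On $G_t$, the errors $u_\theta=\hat\theta_t-\theta^*$ and $u_v=\hat v_t-v^*$ satisfy $\|u_\theta\|\le2\tau_\theta$, $\|u_v\|\le2\tau_v$, and*

$$
\|u_\theta\|_{I_t^\theta}^2\le8e^{2\tau_\theta\bar x}\ell_\theta\le\omega_\theta/2,\qquad
\|u_v\|_{I_t^v}^2\le8e^{4\tau_v}\ell_v\le\omega_v/2. \tag{13}
$$

*Proof.* We have $\delta_{sj}(\theta)=(\theta-\theta^*)^\top x(a_s)$ and $\delta_{sj}(v)=(v-v^*)^\top Z_{sj}-m_s$, where $m_s$ does not depend on $j$. Apply (12) to the pilot estimates. Using (2), and (11) with $\rho_j=\min\{q_j(\hat v),q_j(v^*)\}$, we get

$$
\Lambda e^{-\bar x}\sigma_1T_0\|\hat\theta-\theta^*\|^2\le8\ell_\theta,\qquad
\Lambda e^{-\bar x}\kappa\sigma_0T_0\|\hat v-v^*\|^2\le8\ell_v.
$$

The pilot errors are also at most $2$ and $2\bar v$. By (5), the true parameters therefore lie in the local search regions. This gives the Euclidean bounds and shows that (12) applies to $\hat\theta_t$ and $\hat v_t$ at time $t-1$.

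At these two estimates, $|\delta_{sj}|$ is at most $2\tau_\theta\bar x$ and $4\tau_v$, respectively. Substitute $\min\{\mu_{sj},\mu^*_{sj}\}\ge e^{-|\delta_{sj}|}\mu_{sj}$ into (12). For $\theta$ this gives (13) directly. For $v$, also use $\lambda\ge e^{-\bar x}$ and the last identity in (9). ∎

#### 4.2.2 Bounding the Optimism from Both Sides

Define the *surplus* and the *squared width* of an action by

$$
e_t(a,z)=\hat R_t(a,z)+b_t(a,z)-R(a,z),\qquad w_t(a,z)=\operatorname{tr}\big(V_t^{-1}M(a,z)\big).
$$

The factors $1/2$ in (13) allow us to bound the surplus from below as well as from above.

**Lemma 3.** *For the bonus (4), there are $\beta=C\omega$ and $\gamma=C\Gamma^4\ge1$ such that, on $G_t$ and for all $(a,z)$,*

$$
e_t\ge0,\qquad \frac\beta\gamma\,w_t\le e_t^2\le\beta\min\{1,w_t\}. \tag{14}
$$

*Proof.* Write $\hat\lambda,\hat r$ for the estimated values and $\lambda,r$ for the true ones, so that

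$$
\hat R_t-R=\Lambda(\hat\lambda-\lambda)\hat r+\Lambda\lambda(\hat r-r).
$$

We have $\max\{\hat\lambda,\lambda\}^2\le e^{(2\tau_\theta+1)\bar x}\hat\lambda$ and $\operatorname{Var}(p_J)\le p_h^2/4$. The mean value theorem, (9), (10), (6) and Lemma 2 give

$$
\Lambda^2(\hat\lambda-\lambda)^2\le\Lambda e^{(2\tau_\theta+1)\bar x}\|u_\theta\|^2_{H_t^\theta}\le\tfrac12\Lambda e^{(2\tau_\theta+1)\bar x}\omega_\theta W_t^\theta, \tag{15}
$$

$$
(\hat r-r)^2\le\tfrac14p_h^2e^{4\tau_v}\|u_v\|^2_{\phi(a,z;\hat v_t)}\le c_0\|u_v\|^2_{H_t^v}\le\tfrac12c_0\omega_vW_t^v. \tag{16}
$$

Moreover, $|\hat\lambda-\lambda|\le e^{\bar x}-e^{-\bar x}$ and $0\le r,\hat r\le(1-1/D)p_h$. Whichever branch of each minimum in (4) is active, it follows that

$$
|\hat R_t-R|\le\max\{2^{-1/2},\,1-1/D\}\,b_t,\qquad\text{so}\qquad \frac{b_t}{4D}\le e_t\le2b_t.
$$

It remains to compare $b_t$ with $w_t$. Split $w_t=w^\theta+w^v$ according to the two blocks. By (10) and $e^{-\bar x}\le\hat\lambda\le e^{\bar x}$, the matrices $H_t^\xi$ and $I_t^\xi$ are within constant factors, in the order $\preceq$, of the corresponding blocks of $M$ and $V_t$. The trace of a positive semidefinite matrix lies between its operator norm and its rank times that norm. Hence

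$$
w^\theta/C\le W_t^\theta\le Cw^\theta,\qquad w^v/(Cd_z)\le W_t^v\le Cw^v.
$$

By (6), $\omega_\theta\ge\log T$ and $c_0\omega_v\ge d_z(\log T)/C$. Therefore

$$
C^{-1}\min\{1,w_t\log T\}\le b_t^2\le C\omega\min\{1,w_t\}.
$$

This proves the upper bound in (14). For the lower bound, (2) and (11) give

$$
w_t\le\frac{\bar x^2}{\sigma_1T_0}+\frac1{\kappa\sigma_0T_0}\le\frac{C\Gamma}{\log T},
\qquad\text{so}\qquad
e_t^2\ge\frac{w_t\log T}{CD^2\Gamma}\ge\frac{w_t\log T}{C\Gamma^2}.
$$

Finally, (3) and (6) give $\omega\le C\Gamma^2\log T$. ∎

#### 4.2.3 Bounding the Expected Regret

The potential argument loses a logarithm when the design matrix grows by a polynomial factor over a short span. Under (14), an action that is worth playing now, and was very uncertain earlier, would already have had a large index then. This limits the growth over each dyadic block. The lemma below uses nothing about the Poisson-MNL model, and we number its periods from $1$.

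**Lemma 4.** *Let $Z_1,\dots,Z_n$ be identically distributed and adapted to $(\mathcal F_t)$, with $Z_t$ independent of $\mathcal F_{t-1}$. Let $e_t(\cdot,\cdot)$ be $\mathcal F_{t-1}$-measurable, let $\pi_t(z)$ maximize $R(\cdot,z)+e_t(\cdot,z)$, and put $a_t=\pi_t(Z_t)$. For $d\times d$ matrices $M(a,z)\succeq0$, let $V_{t+1}=V_t+M(a_t,Z_t)$ and $w_t=\operatorname{tr}(V_t^{-1}M)$.*

*Suppose that $V_t\succ0$ and (14) hold, for all $(a,z)$, on decreasing events $G_t\in\mathcal F_{t-1}$, with $\gamma\ge1$. Then*

$$
\sum_{t\le n}\mathbb E[\mathbf 1_{G_t}\Delta_t]\le7\sqrt{\beta dn\log(40\gamma)}.
$$

*Proof.* Put $g_t(z)=\mathbf 1_{G_t}e_t(\pi_t(z),z)$ and $y_t=\mathbb E[g_t(Z_t)^2]/(\beta d)\le1$. Since $e_t\ge0$ on $G_t$ and $a_t$ maximizes $R+e_t$, we have $\mathbf 1_{G_t}\Delta_t\le g_t(Z_t)$.

*Comparing two periods.* Let $s\le t$, and let $a'=\pi_s(Z_t)$ be the action that the earlier policy would take in the current context. On $G_t$, the optimality of $a'$ for $R+e_s$ gives

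$$
e_s(a_t,Z_t)\le e_s(a',Z_t)+R(a',Z_t)-R(a_t,Z_t)\le g_s(Z_t)+g_t(Z_t).
$$

The function $g_s$ is $\mathcal F_{s-1}$-measurable, so $g_s(Z_t)$ and $g_s(Z_s)$ have the same law. Square the last display, use the lower bound in (14) at time $s$, and take expectations:

$$
\mathbb E\big[\mathbf 1_{G_t}w_s(a_t,Z_t)\big]\le2\gamma d\,(y_s+y_t). \tag{17}
$$

*Starting the potential at $s$.* For $Q\succeq0$,

$$
\min\{1,\operatorname{tr}Q\}\le2\log\det(\mathrm{Id}+Q)\le2d\log(1+\operatorname{tr}Q/d).
$$

The first inequality and (14) give $g_t(Z_t)^2\le2\beta\log(\det V_{t+1}/\det V_t)$ on $G_t$. The periods $t\in[s,m]$ for which $G_t$ holds form an initial segment, so these bounds telescope. The second inequality then gives

$$
\sum_{t=s}^mg_t(Z_t)^2\le2\beta d\log\Big(1+\frac1d\sum_{t=s}^m\mathbf 1_{G_t}w_s(a_t,Z_t)\Big).
$$

By Jensen's inequality and (17),

$$
\sum_{t=s}^my_t\le2\log\Big(1+2\gamma\sum_{t=s}^m(y_s+y_t)\Big). \tag{18}
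$$

*Dyadic blocks.* Let $A$ be the largest sum of the $y_t$ over a block $B_k=[2^k,2^{k+1})\cap[n]$. If it is attained at $k=0$, then $A\le1$. Otherwise, for a maximizing $k$, take $m=\max B_k$ and choose $s\in B_{k-1}$ with $y_s\le A/2^{k-1}$. The sum on the right of (18) has at most $3\cdot2^{k-1}$ terms and is at most $3A+2A$. Thus

$$
A\le2\log(1+10\gamma A)\le2\log\big(40\gamma(1+A/4)\big)\le2\log(40\gamma)+A/2.
$$

In both cases $A\le4\log(40\gamma)$. Cauchy–Schwarz within each block now yields

$$
\sum_{t\le n}\mathbb E\,g_t(Z_t)\le\sqrt{\beta dA}\sum_{k:\,2^k\le n}2^{k/2}\le7\sqrt{\beta dn\log(40\gamma)}.\qquad∎
$$

**Proof of Theorem 1.** Stage 1 costs at most $CT_0\le C\sqrt T$. The events $G_t^c$ cost at most $CT\cdot5/T$ in total. We apply Lemma 4 to the periods of Stage 2.

(i) By Lemma 3, the remaining regret is at most $C\sqrt{\omega dT\log\Gamma}$. Together with (6), this gives (7).

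To put (7) in the form (1), let $h=\sqrt{1+1/\sigma_1}$. Then $\log\Gamma\le2K^2h^2$ and $d\le2d_xd_z$. By (3),

$$
CK\sqrt{\log\Gamma}\,d\le2(CK^2d_z)(hd_x)\le CK^4d_z^2+h^2d_x^2\le CK^5d_z+\frac{h^2\bar x^2}{\sigma_1}\,d_x.
$$

(ii) Lemmas 1 and 2 and inequalities (15) and (16) do not depend on how the Stage 2 actions are chosen. Let $u=(u_\theta,u_v)$. On $G_t$, the first inequalities in (13), (15) and (16), together with (10), give

$$
\|u\|^2_{V_t+\ell\,\mathrm{Id}}\le C\ell,\qquad |\hat R_t-R|\le C\|u\|_M.
$$

Let $\tilde w_t$ be the trace in (8). It follows that $|\hat R_t-R|\le C_*\sqrt{\ell\tilde w_t}$ for large enough $C_*$, so

$$
C_*\sqrt{\ell\tilde w_t}\le e_t\le3C_*\sqrt{\ell\tilde w_t}.
$$

Also $\tilde w_t\le(\bar x^2+1)/\ell\le C$. Hence (14) holds for the matrices $V_t+\ell\,\mathrm{Id}$, with $\beta=C\ell$ and $\gamma=C$. Lemma 4 gives $\mathcal R(T)\le Cd\sqrt{T\log T}$. The form (1) follows from $Cd_x\le C^2+d_x^2\le C^2d_z+(\bar x^2/\sigma_1)d_x$. ∎

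**Remark 2.** Lemma 4 also applies to LinUCB with i.i.d. action sets in the unit ball. Take $V_1=\mathrm{Id}$ and double the usual confidence radius $\rho=O(\sqrt{d\log T})$ of Abbasi-Yadkori et al. (2011). Then (14) holds with $\beta=9\rho^2$ and $\gamma=9$, so the expected regret is $O(d\sqrt{T\log T})$.

## 5. Conclusion

The regret bound for the Poisson-MNL bandit follows from two observations. The option counts form a single Poisson model, so one martingale gives every confidence bound. When the bonus exceeds the estimation error by a fixed fraction and the contexts are i.i.d., each dyadic block uses a bounded amount of potential per dimension. The remaining factor $\sqrt{\log T}$ comes entirely from the confidence radius, and we leave open whether it can be removed.

## Appendix A. The Tuning Satisfies (5) and (6)

Cai et al. specify the radii and confidence levels through the bounds displayed in their Lemmas 2–5. We use those expressions only as definitions. After (C1) and (C3), they read $\tau_\theta=\min\{2,\tilde\tau_\theta\}$, $\tau_v=\min\{2\bar v,\tilde\tau_v\}$, $c_0=p_h^2e^{\bar v}c_8/\Lambda$, and

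$$
\begin{aligned}
\tilde\tau_\theta^2&=\frac{8e^{\bar x}(1+2\bar xc_4)}{\Lambda\sigma_1T_0}\big[\log T+d_x\log(3\bar x(\Lambda T+1))\big]+\epsilon_1,\\
\tilde\tau_v^2&=\frac{8e^{\bar x}}{\Lambda\kappa\sigma_0T_0}\big[\log T+d_z\log(6\Lambda T)\big]+\epsilon_2,\\
\omega_\theta&=16e^{2\tau_\theta\bar x}(1+\tau_\theta\bar xc_4)\big[2\log T+d_x\log(6\tau_\theta\bar x(\Lambda T+1))\big]+\epsilon_3,\\
\omega_v&=8c_8(c_5+4\tau_vc_4)\big[2\log T+d_z\log(6\tau_v\Lambda T)\big]+c_8\epsilon_4.
\end{aligned}
$$

The $\epsilon_i$ collect the remaining terms, which are nonnegative and satisfy $\epsilon_3,\epsilon_4\le C$. The constant $c_4>0$ depends only on $\Lambda$ and $\bar x$, and

$$
c_5=\frac{16\tau_v^2}{4\tau_v+e^{-4\tau_v}-1}\in[2,C],\qquad c_8=1+3D(e^{4\tau_v}-1)\in[e^{4\tau_v},CK].
$$

Let $T\ge C$ and $d\le\sqrt T$. In the first two formulas, the logarithm multiplying the dimension is at least $\frac23\log T$. This gives (5).

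Since $T_0\le C\sqrt T$, $\sigma_1\le\bar x^2$ and $\kappa\le1$, (5) implies $\tau_\theta,\tau_v\ge T^{-1/4}/C$. In the last two formulas, the logarithm multiplying the dimension therefore lies between $\frac23\log T$ and $C\log T$. This gives (6).

## Appendix B. Counterexamples to the Printed Statement

Neither example is used in the proof of Theorem 1.

**Proposition 1.** *If $\tau_\theta$ is capped at $1$, there is a fixed instance on which PMNL has regret $\Omega(T^{4/5})$.*

*Proof.* Take $N=K=d_x=d_z=\bar x=\bar v=1$, $\Lambda=1/200$, prices in $[\frac14,\frac12]$, and $x(p)=2-4p$. Let $\theta^*=1$, $v^*=0$, and let the features be uniform on $[\frac12,1]$. Stage 1 uses the price $\frac14$. Then (2) holds with $\sigma_0=\frac14$ and $\sigma_1=1$, and $T_0\le14\log T$ for large $T$.

With probability $e^{-e\Lambda T_0}\ge T^{-1/5}$, nobody arrives in Stage 1. On this event $\hat\theta=-1$, so $\hat\theta_t\in[-2,0]$ in every later period. Consequently,

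$$
\partial_p\log\hat R_t=-4\hat\theta_t+1/p-q_0(\hat v_t)\ge1.
$$

Since $\hat R_t$ is bounded away from zero, a price $p\le\frac38$ can be chosen only if its bonus exceeds a positive constant. Such prices have $x(p)\ge\frac12$, and $\phi$ is bounded above and below by positive constants. After $m$ uses of these prices, their bonus is therefore $O(\sqrt{(\log T)/m})$. They are thus used $O(\log T)$ times.

On the other hand, $\partial_p\log R=-4+1/p-q_0(v^*)\le-\frac12$. Every price above $\frac38$ therefore loses a constant amount, and the regret on this event is $\Omega(T)$. ∎

**Proposition 2.** *With the original formulas for $c_0$ and $\omega_v$, with or without (C1)–(C3), the constants in (1) cannot all be independent of $K$.*

*Proof.* Take $N=K+1$, $d_x=d_z=\Lambda=\bar x=\bar v=1$, prices in $[1,2]$, $x(S,p)=\mathbf 1\{1\in S\}$, $\theta^*=-1$ and $v^*=0$. The features are independent, uniform on $[\frac12,1]$ for product $1$ and uniform on $[0,K^{-2}]$ for the others. Stage 1 offers assortments containing product $1$, so $\sigma_0=\frac14$ and $\sigma_1=1$.

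Fix $T$ and let $K\to\infty$. Then $\tau_v$ reaches its cap, and $c_0\omega_v$ has order $K^2$.

If $1\in S$, then $\phi$ has order $1/K$, so $W_t^v$ has order $1$. The choice bonus then equals its cap $2e$.

For $S_0=\{2,\dots,N\}$, we have $\phi\le K^{-4}$, so $W_t^v=O(K^{-3})$. Its arrival bonus is zero, and its index is at most $2+o(1)$.

Hence $S_0$ is never offered. Its revenue at price $2$ tends to $2$, whereas every other assortment earns at most $2/e$. Thus $\liminf_{K\to\infty}\mathcal R(T)\ge2(1-1/e)T$, which contradicts (1) for large $T$. ∎
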